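\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SSS}{\mathcal{S}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On Block Coherence of Random Subspaces:\\ A Proof by Comparing Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frame whose blocks span random subspaces has worst-case block coherence within a small explicit factor of the best possible (Calderbank, Thompson and Xie, 2013). The original proof is an asymptotic analysis of the multivariate beta density. We give a short proof which needs no result from random matrix theory, no special functions and no concentration theorem. We test each pair of blocks on a single random vector, and then compare a spherical cap with a disc and a cone with an ellipsoid. The outcome is a tail bound in finite dimensions whose exponent is strictly better than the original one. The same argument covers complex frames.
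\end{abstract}

\section{Introduction}\label{intro}

Block compressed sensing seeks to recover a signal from few linear measurements, given that its nonzero entries lie in a small number of prescribed blocks. The measurement matrix is partitioned to match, so that
$$A=\begin{bmatrix}A_1&A_2&\cdots&A_m\end{bmatrix},\qquad A_i\in\RR^{n\times r},\qquad A_i^{\ast}A_i=I.$$
Recovery guarantees~\cite{eldar,one_step} ask for a small \emph{worst-case block coherence}
$$\mu(A):=\max_{i\neq j}\|A_i^{\ast}A_j\|_2,$$
where $\|\cdot\|_2$ is the spectral norm of a matrix or the Euclidean norm of a vector.

Write $\SSS_i$ for the column space of $A_i$. Since $\|A_i^{\ast}A_j\|_2$ is the cosine of the smallest angle between $\SSS_i$ and $\SSS_j$, minimizing $\mu(A)$ is a \emph{Grassmann packing} problem~\cite{alternating}. A bound going back to Lemmens and Seidel~\cite{lemmens_seidel} states that $[\mu(A)]^2\geq(mr-n)/[n(m-1)]$, which is about $r/n$ when $m$ is large. Calderbank, Thompson and Xie~\cite{CTX} showed that random subspaces come close to this bound: if $r/n\to\beta\in(0,1/2)$, then $[\mu(A)]^2$ is asymptotically at most $\hat a(\beta)\cdot\beta$, for an explicit constant $\hat a(\beta)<5.36$. This result, \cite[Theorem 7]{CTX}, is our subject.

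We make two contributions.
\begin{enumerate}
\item We prove the theorem, with its original constant and for every $\beta\in(0,1/2)$, from two volume comparisons of a few lines each. No cited result is used in the proof.
\item With no further argument, we obtain a bound for each finite triple $(m,n,r)$. It allows exponentially many blocks, gives a smaller constant, and carries over to complex frames.
\end{enumerate}

Section~\ref{background} reviews the other known routes to the theorem and the origins of our ingredients. The results are stated and discussed in Section~\ref{random}, and we conclude in Section~\ref{conclusion}. The Appendix contains the whole proof.

\subsection{Angles between random subspaces: further background}\label{background}

The proof in~\cite{CTX} starts from the joint density of the squared singular values of $A_i^{\ast}A_j$, taken from~\cite{largest_angle}. Over eight lemmas, it bounds the marginal density of the largest one, evaluates a ratio of multivariate gamma functions, and applies asymptotics for the complete and incomplete beta functions.

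Heavier tools give the sharp constant, which is $4(1-\beta)$. The value $4\beta(1-\beta)$ is the upper edge of Wachter's limiting distribution~\cite{wachter}. Tail bounds beyond this edge were obtained from asymptotics of Jacobi polynomials, by Collins~\cite{collins} in the complex case and by Johnstone~\cite{johnstone} in the real case (for even $r$). The joint density can be avoided by appealing to Gordon's escape theorem~\cite{gordon}. That deduction is brief, but the work is then done by the Gaussian min-max comparison inequality and Gaussian concentration; see~\cite{du} for a recent use of this method on a related problem. We do not recover the sharp constant here. For the chordal distance between random subspaces, see Bodmann~\cite{bodmann}.

Each of our ingredients has a history. Estimating a spectral norm from one random vector is an idea of Dixon~\cite{dixon}. Sankar, Spielman and Teng~\cite{SST} used it much as we do, to obtain a tail bound for the norm of the inverse of a Gaussian matrix, and Barvinok~\cite{barvinok} developed a version for moments. Lemma~\ref{cap} is a standard estimate. The inequality in Lemma~\ref{projection} is due to Dasgupta and Gupta~\cite{DG}, who proved it with moment generating functions. Our proof of it adapts the argument of Ball~\cite{ball} and Tkocz~\cite{tkocz} for spherical caps, with an ellipsoid in place of their ball. What we add is the observation that, for one particular choice of cap, these estimates combine to give exactly the exponential in~\cite{CTX}, multiplied by an exponentially small factor.

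\section{Worst-case block coherence of random designs}\label{random}

\subsection{Bounds}

We say that $A$ consists of \emph{random blocks} if $\SSS_1,\ldots,\SSS_m$ are independent and each has the uniform (orthogonally invariant) distribution on the $r$-dimensional subspaces of $\RR^n$.

The threshold of~\cite{CTX} is defined through the function
\begin{equation}\label{psi_def}
\Psi(a,\beta):=\beta\ln a+\frac{1-2\beta}{2}\ln(1-a\beta)-(1-\beta)\ln(1-\beta),
\end{equation}
where $0<\beta<1/2$ and $2\le a<1/\beta$. Namely, $\hat a(\beta)$ is the only zero of $\Psi(\cdot,\beta)$ in this range.\footnote{Convexity of $u\ln u$ gives $\Psi(2,\beta)\geq\beta\ln2>0$. Also $\partial\Psi/\partial a=\beta(2-a)/[2a(1-a\beta)]<0$ for $a>2$, and $\Psi\to-\infty$ as $a\to1/\beta$. So the zero exists, is unique, and exceeds $2$.}

\begin{theorem}[{Asymptotic bound~\cite[Theorem 7]{CTX}}]\label{main}
Fix $\beta\in(0,1/2)$ and $\epsilon>0$. Suppose that $A$ consists of $m$ real random blocks, with $m$ bounded by a polynomial in $n$, and that $r/n\to\beta$ as $n\to\infty$. Then
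$$\PP\left\{[\mu(A)]^2\geq\hat a(\beta)\cdot\beta+\epsilon\right\}\to0.$$
\end{theorem}

We obtain Theorem~\ref{main} by putting $a=\hat a(\beta)$ in the next result.

\begin{theorem}[Bound in finite dimensions]\label{finite}
Suppose that $A$ consists of $m\geq2$ real random blocks. Put $\rho:=r/n$ and let $2\le a<1/\rho$. Then
\begin{equation}\label{finite_bound}
\PP\left\{[\mu(A)]^2\geq a\rho\right\}\le\binom m2\,r\left(1-\frac1a\right)^{r/2}e^{n\Psi(a,\rho)}.
\end{equation}
\end{theorem}

The idea is as follows. If one unit vector of $\SSS_j$ is close to $\SSS_i$, then a whole cap of unit vectors of $\SSS_j$ is fairly close to $\SSS_i$, and a random unit vector of $\SSS_j$ has a definite chance of landing in that cap. But a random unit vector of a random subspace is just a random unit vector of $\RR^n$, and such a vector is rarely close to $\SSS_i$.

\subsection{Extensions}

The factor $(1-1/a)^{r/2}$ in (\ref{finite_bound}) is the gain over~\cite{CTX}, where the exponent for a single pair of blocks is $\Psi(a,\beta)$. Our exponent $\Psi(a,\beta)+\frac{\beta}{2}\ln(1-1/a)$ is negative at $a=\hat a(\beta)$, and hence also for slightly smaller $a$. Theorem~\ref{main} therefore holds with a constant strictly below $\hat a(\beta)$, and for all $m\le e^{cn}$, where $c>0$ depends only on $\beta$.

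The complex case is set aside in~\cite{CTX}. Our proof uses the distribution of $\SSS_j$ only to know that a uniform unit vector of $\SSS_j$ is uniform on the ambient sphere. This is also true for a unitarily invariant random subspace of $\CC^n$, because the unitary group acts transitively on the sphere. Identifying $\CC^n$ with $\RR^{2n}$ preserves spectral norms and the ratio $\rho$, so (\ref{finite_bound}) holds for complex random blocks with $(n,r)$ replaced by $(2n,2r)$. Theorem~\ref{main} follows for them as well.

\section{Conclusion}\label{conclusion}

The near-optimal block coherence of random subspaces can be read off from the behavior of one random vector, using only volumes of balls and ellipsoids. Our argument discards every singular value of $A_i^{\ast}A_j$ except the largest. Can the others be taken into account, in an equally short argument, so as to reach the sharp constant $4(1-\beta)$?

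\appendix[Proofs of Theorems~\ref{main} and~\ref{finite}]

Throughout, $S^{d-1}$ is the unit sphere of $\RR^d$, $\omega_d$ is the volume of the unit ball of $\RR^d$, and $\rho=r/n$. We begin by comparing a cap with a disc.

\begin{lemma}[Lower bound for caps]\label{cap}
Let $x$ be uniform on $S^{r-1}$, let $v\in S^{r-1}$ be fixed, and let $0<\delta<1$. Then
$$\PP\left\{\langle x,v\rangle^2\geq1-\delta\right\}\geq\frac{\delta^{r/2}}{r}.$$
\end{lemma}

\begin{proof}
The case $r=1$ is trivial. For $r\geq2$, the event consists of two disjoint caps, each of which projects orthogonally onto a ball of radius $\sqrt\delta$ in $v^{\perp}$. Projection does not increase area, so their total area is at least $2\omega_{r-1}\delta^{(r-1)/2}\geq2\omega_{r-1}\delta^{r/2}$. The whole sphere has area $r\omega_r\le2r\omega_{r-1}$, since the unit ball lies in a cylinder of radius $1$ and height $2$.
\end{proof}

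Next we compare a cone with an ellipsoid.

\begin{lemma}[{Upper bound for projections~\cite[Lemma 2.2]{DG}}]\label{projection}
Let $z$ be uniform on $S^{n-1}$, let $P$ be a fixed orthogonal projection of rank $r$, and let $\rho\le t<1$. Then
\begin{equation}\label{projection_bound}
\PP\left\{\|Pz\|_2^2\geq t\right\}\le\left(\frac t\rho\right)^{r/2}\left(\frac{1-t}{1-\rho}\right)^{(n-r)/2}.
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side is $\mathrm{vol}(K)/\omega_n$, where $K$ is the union of the segments from $0$ to the unit vectors $y$ with $\|Py\|_2^2\geq t$. The right-hand side is the product of the semi-axes of the ellipsoid
$$E:=\left\{y\in\RR^n:\ \frac\rho t\|Py\|_2^2+\frac{1-\rho}{1-t}\|y-Py\|_2^2\le1\right\},$$
and so equals $\mathrm{vol}(E)/\omega_n$. At a unit vector with $\|Py\|_2^2=u$, the quadratic form defining $E$ takes the value $\frac\rho tu+\frac{1-\rho}{1-t}(1-u)$. This is $1$ at $u=t$, and is nonincreasing in $u$ because $\frac\rho t\le1\le\frac{1-\rho}{1-t}$. Hence $K\subseteq E$.
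\end{proof}

We now apply both lemmas to the same random vector.

\begin{proof}[Proof of Theorem~\ref{finite}]
Set
$$t:=\frac{(a-1)\rho}{1-\rho},\qquad\delta:=\frac{1-t}{a}=\frac{1-a\rho}{a(1-\rho)}.$$
Since $2\le a<1/\rho$, we have $\rho\le t<1$ and $0<\delta<1$. Moreover,
\begin{equation}\label{choice}
a\rho(1-\delta)=(a-1)\rho+\rho t=(1-\rho)t+\rho t=t.
\end{equation}
Fix $i\neq j$, write $M:=A_i^{\ast}A_j$, and let $x$ be uniform on $S^{r-1}$ and independent of $A$. We estimate $\PP\{\|Mx\|_2^2\geq t\}$ in two ways.

First condition on $A$, and let $v$ be a leading unit right singular vector of $M$, so that $\|Mx\|_2^2\geq\|M\|_2^2\langle x,v\rangle^2$. If $\|M\|_2^2\geq a\rho$ and $\langle x,v\rangle^2\geq1-\delta$, then $\|Mx\|_2^2\geq t$ by (\ref{choice}). Lemma~\ref{cap} therefore gives
\begin{equation}\label{lower}
\PP\left\{\|Mx\|_2^2\geq t\right\}\geq\frac1r\left(\frac{1-a\rho}{a(1-\rho)}\right)^{r/2}\PP\left\{\|M\|_2^2\geq a\rho\right\}.
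\end{equation}

Now condition on $\SSS_i$ instead, and let $P=A_iA_i^{\ast}$ be the projection onto it. Then $\|Mx\|_2=\|Pz\|_2$, where $z:=A_jx$ is a uniform unit vector of $\SSS_j$. As $\SSS_j$ is uniform and independent of $\SSS_i$, the conditional law of $z$ is orthogonally invariant, and so is uniform on $S^{n-1}$. Lemma~\ref{projection} therefore gives
\begin{equation}\label{upper}
\PP\left\{\|Mx\|_2^2\geq t\right\}\le\left(\frac{a-1}{1-\rho}\right)^{r/2}\left(\frac{1-a\rho}{(1-\rho)^2}\right)^{(n-r)/2}.
\end{equation}

Comparing (\ref{lower}) with (\ref{upper}), and recalling (\ref{psi_def}), we find that
$$\PP\left\{\|M\|_2^2\geq a\rho\right\}\le r\,\frac{[a(a-1)]^{r/2}(1-a\rho)^{(n-2r)/2}}{(1-\rho)^{n-r}}=r\left(1-\frac1a\right)^{r/2}e^{n\Psi(a,\rho)}.$$
Summing over the $\binom m2$ pairs of blocks yields (\ref{finite_bound}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
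Take $a:=\hat a(\beta)$. Since $\rho\to\beta$, for all large $n$ we have $a\rho<1$ and $a\rho\le a\beta+\epsilon$. Theorem~\ref{finite} then gives
$$\PP\left\{[\mu(A)]^2\geq a\beta+\epsilon\right\}\le m^2r\exp\left\{n\left[\Psi(a,\rho)+\frac\rho2\ln\left(1-\frac1a\right)\right]\right\}.$$
Because $\Psi(a,\beta)=0$, the expression in square brackets tends to $\frac\beta2\ln(1-1/a)<0$. The factor $m^2r$ grows at most polynomially, so the right-hand side tends to zero exponentially fast.
\end{proof}

\end{document}
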